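# Sequential Kernel Knockoffs for Nonparametric Additive Models with Arbitrary Predictor Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai, Lyu and Li showed that knockoff selection in a nonparametric additive model can have power tending to one. Their theorem requires a bounded number of signals, an eigenvalue condition, an incoherence condition, and signals above the estimation rate. We construct a polynomial-time procedure that controls the false discovery rate (FDR) in finite samples and has a power guarantee for every predictor distribution, every exact knockoff construction and every bounded kernel. Signal strength is measured by the part of a component that separates it from its knockoffs. For $s$ components of smoothness $\beta$ among $p$ predictors, full power is reached once the squared signal dominates the nonparametric testing rate plus $s\log p/n$. The second term is the price of dependence, and we prove that it is necessary up to a factor $\log\log p$. When it is negligible, independence is the least favorable form of dependence, and the procedure attains the exact minimax constant. It needs no knowledge of the sparsity, the noise level or the norms of the components.

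## 1 Introduction

Consider $n$ independent observations from the additive model
$$
Y=\mu+\sum_{j=1}^p f_j(X_j)+\epsilon, \tag{1}
$$
where $\epsilon\sim N(0,\sigma^2)$ is independent of $X=(X_1,\dots,X_p)$. The components lie in a reproducing kernel Hilbert space (RKHS), and $s$ of them are nonzero. Penalized methods recover these components under conditions on the joint distribution of the predictors (Ravikumar et al., 2009; Huang et al., 2010). The limits of recovery are understood in the Gaussian white noise model, which has no predictor dependence. There, Butucea and Stepanova (2017) found the sharp boundary for almost full recovery, and Liu (2025) obtained minimax rates for multiple testing.

Knockoffs (Barber and Candès, 2015; Candès et al., 2018) control the FDR under any known predictor distribution. Their power theory is much more restrictive, and mostly concerns linear models (Fan et al., 2020; Weinstein et al., 2020; Wang and Janson, 2020). For model (1), Theorem 3 of Dai, Lyu and Li (2021) gives power tending to one when
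$$
\min_{j:f_j\ne0}\|f_j\|_{L_2}^2\gg n^{-2\beta/(2\beta+1)}+\frac{\log p}{n}, \tag{2}
$$
where $\beta>1$ is the Sobolev smoothness. It also assumes that $s$ is bounded and that the augmented design satisfies eigenvalue and incoherence conditions. Those authors leave diverging $s$ as an open problem.

In this article, we give a power theorem that holds under the same arbitrary dependence as FDR control. With one knockoff copy $\widetilde X_j$, our measure of signal is $\Delta_j^2=\frac14\mathbb E\{f_j(X_j)-f_j(\widetilde X_j)\}^2$. For Sobolev components on a compact interval, power tends to one as soon as
$$
\min_{j:f_j\neq0}\Delta_j^2\gg\left(\frac{\sqrt{\log(p/s)+\log\log n}}{n}\right)^{4\beta/(4\beta+1)}+\frac{s\log p}{n}. \tag{3}
$$
This result makes three contributions.

First, it needs no eigenvalue, incoherence or density condition, and $s$ may diverge. For bounded $s$ and $\Delta_j\asymp\|f_j\|_{L_2}$, condition (3) follows from (2). It is weaker by a power of $n$ when $p$ grows polynomially.

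Second, it identifies the worst-case cost of dependence. The term $s\log p/n$ has no counterpart in white noise, but we show that it cannot be removed. For polynomially growing $p$, the transition occurs at $s=n^{1/(4\beta+1)}$, up to logarithms. Below it, no joint law with uniform marginals requires a larger conditional signal than the product law, even in the leading constant. Above it, some laws do.

Last, the procedure needs no sparse estimation rate for the nuisance components. A predictor may differ from its knockoffs only on a rare set of observations, where an ordinary regression fit can be poor. We handle this with two online regressions whose losses target the errors that affect the test.

Several ingredients come from earlier work. Sequential model-X tests were developed by Shaer et al. (2022) and Grünwald et al. (2022); see He and Sutherland (2026) for a kernel version. Residualizing the response follows Liu et al. (2022), and testing along a learned direction follows Lundborg et al. (2024). Fitting a nuisance function to minimize a variance is the idea of Rubin and van der Laan (2008). Our spectral weights are those of Ermakov (1990); Hagrass et al. (2024) study related regularized kernel tests. The final filter is the e-BH procedure of Wang and Ramdas (2022), which Ren and Barber (2024) connected to knockoffs.

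Section 2 sets up the problem, Section 3 describes the procedure, and Section 4 states the guarantees. All proofs are in the Appendix.

## 2 Problem Setup

### 2.1 Kernels and knockoffs

Let $\mathcal H$ be a separable RKHS whose measurable kernel satisfies $K(x,x)\le1$, and write $K_x=K(x,\cdot)$.

For each $j$, we are given $m$ knockoff copies of $X_j=X_j^{(0)}$, where $1\le m\le n$. We require that $X_j^{(0)},\dots,X_j^{(m)}$ be exchangeable given $X_{-j}$, and that the copies be independent of $Y$ given $X$. They are generated independently, by the same mechanism, for each observation.

Any exact model-X knockoff vector qualifies with $m=1$, as do the multiple knockoffs of Gimenez and Zou (2019). Another choice is $m$ independent draws from the law of $X_j$ given $X_{-j}$. We call these *conditionally independent copies*.

Let $Z_j$ consist of $X_{-j}$ and the unordered multiset $\{X_j^{(0)},\dots,X_j^{(m)}\}$. Given $Z_j$, the variable $X_j$ is uniform on this multiset. Define
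$$
\bar K_j=\frac1{m+1}\sum_{t=0}^mK_{X_j^{(t)}},\qquad \xi_j^{(t)}=K_{X_j^{(t)}}-\bar K_j,\qquad C_j=\mathbb E\,\xi_j^{(0)}\otimes\xi_j^{(0)}.
$$
Then $\langle g,C_jg\rangle=\mathbb E\operatorname{Var}\{g(X_j)\mid Z_j\}$ for every $g\in\mathcal H$. With $\lambda_{j1}\ge\lambda_{j2}\ge\cdots$ the positive eigenvalues of $C_j$, put
$$
\mathcal N_j(\lambda)=\sum_\nu(1-\lambda/\lambda_{j\nu})_+^2 .
$$

### 2.2 Variable selection under arbitrary dependence

Let $\mathcal S=\{j:f_j\ne0\}$ and $s=|\mathcal S|\ge1$. Call $j$ null if $Y$ is independent of $X_j$ given $X_{-j}$. For a selected set $\widehat{\mathcal S}$, define
$$
\mathrm{FDR}=\mathbb E\frac{\#\{j\in\widehat{\mathcal S}:j\text{ null}\}}{|\widehat{\mathcal S}|\vee1},\qquad \mathrm{Power}=\mathbb E\frac{|\widehat{\mathcal S}\cap\mathcal S|}{s}.
$$

A lower bound on $\|f_j\|_{L_2}$ cannot guarantee selection under arbitrary dependence, since predictors may coincide. We use instead
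$$
\Delta_j^2=\langle f_j,C_jf_j\rangle,\qquad \mathcal I_j^2=\mathbb E\operatorname{Var}\{f_j(X_j)\mid X_{-j}\}.
$$
The second quantity is the increase in optimal prediction error caused by deleting $X_j$ (Zhang and Janson, 2020). Always $\Delta_j\le\mathcal I_j$, and conditionally independent copies give $\Delta_j^2=\frac m{m+1}\mathcal I_j^2$. For $m=1$, $\Delta_j$ agrees with its definition in Section 1. If $\mathcal I_j>0$ for all $j\in\mathcal S$, then $\mathcal S$ is exactly the set of non-null variables.

Throughout, $n\ge3$. The intercept $\mu$, the noise level $\sigma>0$ and the FDR level $q\in(0,1)$ are fixed, while the design and the components may vary with $n$. We write
$$
L=\log(p/s),\qquad \bar L=\log\{p/(qs)\}+15\log\log n,\qquad \ell=\log(np).
$$

## 3 Sequential Kernel Knockoffs Procedure

### 3.1 Algorithm

For each variable $j$ and each tuning vector $(\tau,B,a,\alpha,\eta,\eta',\gamma)$, carry out Steps 1 to 3.

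1. Construct the features (4).
2. Run an online regression with the losses (6), and use its residuals to form the scores (7).
3. Run a second online regression weighted by these scores, and compute (8).

Then average (8) over the tuning grid to obtain $E_j$, and apply the filter (9). We describe each step below, suppressing the index $j$ and using $i$ for observations.

### 3.2 Feature mapping

Let $\widehat C_i=(m+1)^{-1}\sum_t\xi_i^{(t)}\otimes\xi_i^{(t)}$ and $\widehat C=\sum_i\widehat C_i$. Let $W$ have the same eigenvectors as $\widehat C$, with each eigenvalue $x$ replaced by $(1-\tau/x)_+$, and with $W=0$ on the null space of $\widehat C$. Put
$$
\psi_i^{(t)}=(W\widehat C^{-1})^{1/2}\xi_i^{(t)},\qquad \psi_i=\psi_i^{(0)},\qquad \Gamma_i=\frac1{m+1}\sum_t\psi_i^{(t)}\otimes\psi_i^{(t)}, \tag{4}
$$
where the inverse is taken on the range of $W$. Then $\sum_i\Gamma_i=W\preceq I$. Subscripts $<i$ and $>i$ denote partial sums, as in $\Gamma_{>i}=\sum_{i'>i}\Gamma_{i'}$.

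### 3.3 Online regression, importance score and filtering

Define the regressors
$$
\chi_i=(1,K_{x_{i1}},\dots,K_{x_{i,j-1}},\bar K_{ij},K_{x_{i,j+1}},\dots,K_{x_{ip}})\in\mathbb R\times\mathcal H^p .
$$
They do not reveal which copy of $X_j$ is the original. Let $k=2\log(p+2)$, let $k^*$ be its conjugate exponent, and write $\|\theta\|_k=(\sum_{l=0}^p\|\theta_l\|^k)^{1/k}$ for the block norm.

Given losses $\varphi_i$ and a step size $\eta$, an *online regression* starts at $\theta^{(0)}=0$ and computes
$$
\begin{aligned}
w_i&=\operatorname*{arg\,max}_{\|w\|_{k^*}\le B}\{\langle w,\theta^{(i-1)}\rangle-\tfrac12\|w\|_{k^*}^2\},\\
r_i&=y_i-\langle w_i,\chi_i\rangle,\qquad \theta^{(i)}=\theta^{(i-1)}+\eta\varphi_i'(r_i)\chi_i .
\end{aligned} \tag{5}
$$
This is a group version of the $p$-norm algorithm (Gentile, 2003; Kakade et al., 2012). At $\theta\neq0$, the $l$th block of the maximizer is $(B\wedge\|\theta\|_k)\|\theta_l\|^{k-2}\theta_l/\|\theta\|_k^{k-1}$. The residual $r_i$ is computed before $\varphi_i$ is used.

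The first regression has step size $\eta$ and losses
$$
\varphi_i(r)=(|r|-a)_+^2+\alpha\omega_ir^2,\qquad \omega_i=\langle\psi_i,\Gamma_{>i}\psi_i\rangle. \tag{6}
$$
The first term ignores residuals of the size of the noise. It therefore limits large prediction errors even when they occur on very few observations. The second term controls the variance of the scores. From the residuals $r_i$, form
$$
T_i=\sum_{i'\le i}r_{i'}\psi_{i'},\quad h_i=\langle\psi_i,T_{i-1}\rangle,\quad A_i=\langle T_{i-1},\Gamma_iT_{i-1}\rangle,\quad g_i=\tfrac13h_i^2+\tfrac23A_i. \tag{7}
$$

The second regression has step size $\eta'$ and losses $r\mapsto g_ir^2$. Denote its residuals by $e_i$. The importance score is
$$
\exp(\gamma M-\gamma^2V/2),\qquad M=\sum_ie_ih_i,\qquad V=\sum_ig_ie_i^2 . \tag{8}
$$
Thus the second regression aims to minimize the variance term of the score itself.

Finally, select the largest set $\widehat{\mathcal S}$ such that
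$$
E_j\ge p/(q|\widehat{\mathcal S}|)\quad\text{for all }j\in\widehat{\mathcal S}. \tag{9}
$$
Sets with this property are closed under unions, and the largest is found by sorting.

### 3.4 Parameter tuning

Each of the seven parameters ranges over $\{e^{t/\log n}:t\in\mathbb Z\}\cap[n^{-5},n^5]$, and $E_j$ is the unweighted average of (8). There are $O(\log^{14}n)$ tuning vectors. All quantities can be computed from kernel Gram matrices with a number of operations polynomial in $n$ and $p$. The grid is chosen for the theory, and we report no numerical study.

## 4 Theoretical Guarantees

### 4.1 FDR control

**Theorem 1.** *For every $n\ge3$, every $p$ and every joint distribution of $(X,Y)$, the procedure satisfies $\mathrm{FDR}\le q$.*

Like the knockoff filter, this result requires exact knockoffs but does not require model (1).

### 4.2 Power analysis

**Assumption 1.** For a fixed $R>0$, $\|f_j\|_{\mathcal H}\le R$ for every $j$.

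For $\Delta_j>0$, define the critical radius and the leverage of variable $j$ by
$$
\rho_j^2=\inf_{\lambda>0}\Big\{R^2\lambda+\frac{2\sigma^2}{n}\sqrt{\bar L\,\mathcal N_j(\lambda)}\Big\},\qquad \mathcal L_j=1+\operatorname{ess\,sup}\langle\xi_j^{(0)},(C_j+\Delta_j^2I)^{-1}\xi_j^{(0)}\rangle .
$$

**Assumption 2.** There are a fixed $\varepsilon>0$ and a sequence $\kappa_n\to\infty$ such that, for all $j\in\mathcal S$,
$$
\Delta_j^2\ge(1+\varepsilon)\rho_j^2,\qquad n\Delta_j^2\ge\kappa_n\Big(\frac{\mathcal L_js^2\ell^2}{n}+\ell+\log^2n\Big). \tag{10}
$$

The leverage imposes no restriction on the design. Indeed, $\|\xi_j^{(0)}\|\le2$ and $\Delta_j\le R$, so
$$
\mathcal L_j\le(4+R^2)/\Delta_j^2 . \tag{11}
$$
Hence the second part of (10) holds for every design as soon as
$$
n\min_{j\in\mathcal S}\Delta_j^2\gg s\ell+\log^2n. \tag{12}
$$

**Theorem 2.** *Under model (1) and Assumptions 1 and 2, $\mathrm{Power}\to1$. The convergence is uniform over all predictor distributions, knockoff constructions, kernels and components that satisfy these assumptions.*

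To state an exact constant, fix $\beta>1$. Let $\phi_{2l-1}(x)=\sqrt2\cos2\pi lx$, $\phi_{2l}(x)=\sqrt2\sin2\pi lx$ and $\bar\nu=2\lceil\nu/2\rceil$. The periodic Sobolev space $\mathcal H_\beta$ consists of the functions $\sum_{\nu\geq1}\theta_\nu\phi_\nu$ with finite squared norm $\sum_\nu\bar\nu^{2\beta}\theta_\nu^2$. Its kernel is bounded by one. Put
$$
d_*=\left\{\frac{(2\beta+1)(4\beta+1)R^4n^2}{2\sigma^4L}\right\}^{1/(4\beta+1)},\qquad \rho_*^2=(4\beta+1)R^2d_*^{-2\beta}. \tag{13}
$$
This is the white noise boundary of Butucea and Stepanova (2017), written in the present normalization.

**Corollary 1.** *Suppose Assumption 1 holds.*

*(a) Let the predictors take values in a compact interval, and let $\mathcal H$ be a fixed space that embeds continuously in the Sobolev space of order $\beta>1$. Then (3) implies $\mathrm{Power}\to1$, for every design.*

*(b) Let $\mathcal H=\mathcal H_\beta$, let each $X_j$ be uniform on $[0,1]$, and use $m\to\infty$ conditionally independent copies. Suppose $L\gg\log\log n$ and $s\log p=o(n\rho_*^2)$. Then $\min_{j\in\mathcal S}\mathcal I_j\ge(1+\varepsilon)\rho_*$ implies $\mathrm{Power}\to1$, whatever the joint law of the predictors.*

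Part (a) also holds on an unbounded domain whenever the marginal kernel eigenvalues are uniformly $O(\nu^{-2\beta})$.

**Remark 1.** We compare part (a) with Theorem 3 of Dai, Lyu and Li (2021). Their eigenvalue assumption concerns the features of the relevant predictors together with their knockoffs. As printed it needs rescaling, because with $r$ features of total squared norm at most two, the smallest eigenvalue is at most $2/r$. We read it as a scale-free lower eigenvalue bound, which gives $\Delta_j\gtrsim\|f_j\|_{L_2}$. The weighted arithmetic-geometric mean inequality yields
$$
(\sqrt{\bar L}/n)^{4\beta/(4\beta+1)}\le\bar L/n+n^{-2\beta/(2\beta+1)} .
$$
So for bounded $s$, (2) implies (3). Our guarantee concerns a different statistic and filter, computed from the same data and knockoffs. Their power theorem uses a threshold that controls a modified FDR, while here the FDR itself is controlled, even when $s=1$.

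**Remark 2.** Regular designs allow more signals. In the setting of part (b), suppose that $\mathbb E\operatorname{Var}\{g(X_j)\mid X_{-j}\}\ge c\operatorname{Var}g(X_j)$ for all $g\in\mathcal H_\beta$. Then
$$
\mathcal L_j\lesssim1+\sum_\nu(1+\Delta_j^2\bar\nu^{2\beta})^{-1}\lesssim\Delta_j^{-1/\beta}.
$$
The restriction on $s$ in (10) becomes $s\ell\ll n\Delta_j^{1+1/(2\beta)}$. At the signal level (2), for example, any $s\ll\sqrt n/\ell$ is allowed.

### 4.3 Optimality

For a design $P$ on $[0,1]^p$, let $\mathcal F(P,s,\rho)$ contain the models (1) with $\mu=0$ and exactly $s$ nonzero components, each satisfying $\|f_j\|_{\mathcal H_\beta}\le R$ and $\mathcal I_j\ge\rho$. Let $\Pi(P,\rho)$ be the supremum of the worst-case power over this class, among all procedures with FDR at most $q$ on the class. The procedures may be randomized and may know $P$ and all the parameters.

**Theorem 3.** *Suppose $p\to\infty$, $s^2\le p$ and $s\log p\le n$. Fix $\varepsilon\in(0,1)$.*

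*(a) If $P$ is uniform on $[0,1]^p$ and $\rho\le(1-\varepsilon)\rho_*$, then $\Pi(P,\rho)\le q+o(1)$.*

*(b) There are a constant $c>0$ and designs $P$ with uniform marginals such that $\Pi(P,\rho)\le q+\varepsilon+o(1)$ whenever*
$$
\rho^2\le\frac{c\,s\log p}{n\log\{2+\min(s,\log p)\}}.
$$

Part (a) is the regression form of the known white noise bound, and is included for completeness. Part (b) is the obstruction caused by dependence.

Suppose also that $L\gg\log\log n$, and consider the worst case over designs with uniform marginals. By Corollary 1 and Theorem 3, the critical squared signal is $(1+o(1))\rho_*^2$ when $s\log p=o(n\rho_*^2)$. In general its rate is
$$
\rho_*^2+\frac{s\log p}n,
$$
up to a factor $\log\{2+\min(s,\log p)\}$ in the second term. This factor is constant for bounded $s$ and is always $O(\log\log p)$. We have not closed this gap, and we do not claim optimality for each individual design.

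## Appendix A. Proofs

Constants $c,C>0$ depend only on the fixed parameters and may change between occurrences.

### A.1 Proof of Theorem 1

We use the inequality
$$
\exp(x-x^2/6)\le1+x+x^2/3,\qquad x\in\mathbb R,
$$
from Delyon (2009). To check it, note that the logarithm of the right side divided by the left vanishes at zero and has derivative $x^3/\{9(1+x+x^2/3)\}$.

Fix a null $j$ and a tuning vector. Condition on all responses and all observations of $Z_j$. Then $\chi_i$ and $\Gamma_i$ are fixed, and the $\psi_i$ are independent with mean zero and covariance $\Gamma_i$. Both $e_i$ and $T_{i-1}$ are functions of $\psi_1,\dots,\psi_{i-1}$.

Given these earlier features, $x=\gamma e_ih_i$ has mean zero and second moment $\gamma^2e_i^2A_i$. The inequality therefore gives
$$
\mathbb E\{\exp(\gamma e_ih_i-\gamma^2g_ie_i^2/2)\mid\psi_1,\dots,\psi_{i-1}\}\le1 .
$$
Iterating and averaging over the grid shows that $\mathbb EE_j\le1$. By (9), the false discovery proportion is at most $(q/p)\sum_{j\text{ null}}E_j$. Taking expectations completes the proof. ∎

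### A.2 Proof of Theorem 2

We give the main proof first, followed by the two auxiliary lemmas it uses.

#### A.2.1 Main proof

Take any sequence of models satisfying the assumptions, and any sequence of indices $j\in\mathcal S$. We show that
$$
\mathbb P\{E_j\ge2p/(qs)\}\to1. \tag{14}
$$
Since the sequences are arbitrary, (14) is uniform. By Markov's inequality, the event in (14) then holds for a fraction $1-o_P(1)$ of $\mathcal S$. Whenever this fraction is at least one half, those variables form a set satisfying (9) and are all selected. Thus (14) proves the theorem.

Write $f=f_j$, $D=n\Delta_j^2$ and $Q=D^2/\bar L$. Since $\bar L\to\infty$ and $\bar L\le C\ell$, Assumption 2 gives
$$
\ell+\log^2n=o(D),\qquad D=o(Q),\qquad Q=o(D^2).
$$
Also $D\le R^2n$ and $s\le Cn$. All tuning values specified below lie within the range of the grid. Each is taken from the grid, up to a factor $1+o(1)$.

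**Step 1. The features.** By (10), there are a constant $c_0\in(0,1/3)$ and a value $\lambda>0$ such that, with $\mathcal N=\mathcal N_j(\lambda)$,
$$
nR^2\lambda+2\sigma^2\sqrt{\bar L\mathcal N}\le(1-3c_0)D .
$$
In particular $\mathcal N\le CQ$. Choose $\tau\sim n\lambda+c_0D/R^2$. Then $\tau\asymp D$, and for large $n$,
$$
D-\tau R^2\ge2\sigma^2\sqrt{\bar L\mathcal N}+c_0D. \tag{15}
$$

The operators $(C_j+\Delta_j^2I)^{-1/2}\widehat C_i(C_j+\Delta_j^2I)^{-1/2}$ are independent and positive semidefinite. Their traces are at most $4/\Delta_j^2$, and their means are at most $I$. Apply Lemma 2(b) to their centered versions, with $U=4/\Delta_j^2$ and $v=nU$. For fixed $t\in(0,1)$, their average deviates from its mean by more than $t$ with probability at most $Cne^{-ct^2D}$. Hence, with probability tending to one,
$$
\pm(\widehat C-nC_j)\preceq o(1)(nC_j+DI). \tag{16}
$$

We work on this event, which has three consequences.

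- We have $\langle f,\widehat Cf\rangle=(1+o(1))D$.
- If the $\nu$th eigenvalue $\hat\lambda_\nu$ of $\widehat C$ exceeds $\tau$, then $n\lambda_{j\nu}\ge(1-o(1))\hat\lambda_\nu$. Since $n\lambda/\tau\le(1+o(1))/(1+c_0)$, this gives $\lambda/\lambda_{j\nu}\le(1-c_0/2)\tau/\hat\lambda_\nu$.
- We have $W\widehat C^{-1}\preceq2(\widehat C+\tau I)^{-1}\preceq C(nC_j+DI)^{-1}$.

The last two facts, together with (11), imply
$$
\operatorname{tr}W^2\le\mathcal N,\quad \operatorname{rank}W\le CQ,\quad \max_{i,t}\|\psi_i^{(t)}\|^2\le\zeta:=C\mathcal L_j/n,\quad D\zeta\le C. \tag{17}
$$

Let $\mathcal Z$ denote all observations of $Z_j$. Put $u_i=\langle f,\xi_i^{(0)}\rangle$, $b_i=\mathbb E(u_i\psi_i\mid\mathcal Z)$ and $b=\sum_ib_i$. Then $|u_i|\le2R$ and $\sum_i\mathbb E(u_i^2\mid\mathcal Z)\le2D$. By (4),
$$
\|b\|^2=\langle f,(\widehat C-\tau I)_+f\rangle\ge D-\tau R^2-o(D). \tag{18}
$$
By Cauchy–Schwarz, (17) and $\sum_i\Gamma_i\preceq I$,
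$$
\sum_i\|b_i\|^2\le2D\zeta\le C,\qquad \Big\|\sum_{i\in J}b_i\Big\|^2\le2D\quad\text{for every }J\subseteq\{1,\dots,n\}. \tag{19}
$$

We also need
$$
\sum_i\langle b_{<i},\Gamma_ib_{<i}\rangle+\sum_i\langle b_{>i},\Gamma_ib_{>i}\rangle=O_P(D). \tag{20}
$$
The operator $\widehat C$ and the event (16) do not depend on the order of the observations. Given the unordered observations of $Z_j$, generate their order by independent uniform times $t_i$. Given $t_i$, the sum of the $b_{i'}$ preceding observation $i$ has mean $t_i(b-b_i)$ and covariance at most $\sum_{i'}b_{i'}\otimes b_{i'}$. The first sum in (20) therefore has expectation at most $2\|b\|^2+3\sum_i\|b_i\|^2=O(D)$. The second is symmetric.

**Step 2. The first regression.** Condition on $\mathcal Z$. Condition also on $\max_i|\epsilon_i|\le2\sigma\sqrt{\log n}$, which has probability tending to one. The errors remain independent, symmetric and independent of the predictors and copies. They have variance at most $\sigma^2$ and bounded fourth moment. Let $\mathcal F_i$ be generated by $\mathcal Z$ and $(x_{i'j},\epsilon_{i'})_{i'\le i}$.

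Choose $a\asymp\sqrt{\log n}$ with $a\ge2R+2\sigma\sqrt{\log n}$, and $B\asymp s$ with $B\ge|\mu|+sR$. Define
$$
\delta^4=(\zeta B^2\ell^2+\ell+\log^2n)/D,
$$
so that $\delta\to0$ by (10). Take
$$
\eta\sim\frac\delta k,\qquad \eta'\sim\frac{\delta}{kD\zeta},\qquad \alpha\sim\frac{\delta D}{\ell Q\zeta}.
$$
Since $k\le C\ell$, these choices satisfy
$$
\alpha\zeta\le1,\qquad B^2/\eta\le C\delta^2\alpha Q,\qquad B^2/\eta'\le C\delta^3Q. \tag{21}
$$

For $F=(\mu,f_1,\dots,f_p)$, we have $y_i-\langle F,\chi_i\rangle=u_i+\epsilon_i$. This is at most $a$ in absolute value, so the first term of (6) vanishes at $F$. Moreover, $\omega_i\le\zeta$ and
$$
\sum_i\mathbb E\omega_i=\sum_{i<i'}\operatorname{tr}(\Gamma_i\Gamma_{i'})\le\mathcal N/2 .
$$
The independent sum $\sum_i\omega_i(u_i+\epsilon_i)^2$ thus has mean at most $\sigma^2\mathcal N/2+C$ and variance at most $C\zeta\mathcal N$.

The losses (6) satisfy $(\varphi_i')^2\le8\varphi_i$. Lemma 1 and (21) give $\sum_i\varphi_i(r_i)\le\alpha\{\sigma^2\mathcal N/2+o_P(Q)\}$. Consequently,
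$$
\sum_i\omega_ir_i^2\le\sigma^2\mathcal N/2+o_P(Q),\qquad \zeta\sum_i(|r_i|-a)_+^2\le C\delta D/\ell, \tag{22}
$$
the latter with probability tending to one.

Write $r_i=d_i+u_i+\epsilon_i$, where $d_i$ is predictable and $|d_i|\le3B$. The predictable quantity $\pi_i=(|d_i|-2a)_+^2$ satisfies
$$
\pi_i\le(|r_i|-a)_+^2,\qquad r_i^2\le18a^2+2\pi_i .
$$
Let $v=C(a^2+\delta D/\ell)$ with $C$ large. Then
$$
v=o(D/\log n),\qquad v^2=o(Q). \tag{23}
$$
Define
$$
I_i=\mathbf 1\Big\{\zeta\sum_{i'\le i}\pi_{i'}\le v\Big\},\qquad z_i=I_i(r_i\psi_i-b_i),\qquad N_i=\sum_{i'\le i}z_{i'}.
$$
The $I_i$ are predictable and $\mathbb E(r_i\psi_i\mid\mathcal F_{i-1})=b_i$, so $N_i$ is a martingale in the range of $W$. By (22), with probability tending to one all the $I_i$ equal one. In that case $T_{i-1}=b_{<i}+N_{i-1}$ for every $i$.

With $v_i=2\zeta\pi_iI_i$, we have surely
$$
\mathbb E(z_i\otimes z_i\mid\mathcal F_{i-1})\preceq Cv\Gamma_i+v_iI,\qquad \sum_iv_i\le2v. \tag{24}
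$$
In particular, $\mathbb EN_i\otimes N_i\preceq CvI$.

**Step 3. The scores.** Given $\mathcal Z$, the vectors $\psi_i^{(t)}$ form a fixed collection of at most $n(n+1)$ vectors. The projection of the martingale $N$ on any one of them has predictable variance at most
$$
Cv\zeta=o(D\zeta/\log n).
$$
Its increments are at most
$$
C(B+a)\zeta=o(\sqrt{D\zeta}/\log n),
$$
because $\zeta B^2\ell^2=o(D)$ and $\zeta a^2\log^2n\le C\log^3n/D=o(D)$. Lemma 2(a), a union bound and (19) now show that, with probability tending to one,
$$
\max_{i,t}\langle\psi_i^{(t)},T_{i-1}\rangle^2\le CD\zeta,\qquad\text{and hence}\qquad\max_ig_i\le CD\zeta\le C. \tag{25}
$$

Next, expand
$$
\sum_i\langle N_{i-1},\Gamma_iN_{i-1}\rangle=\sum_i\langle z_i,\Gamma_{>i}z_i\rangle+2\sum_i\langle z_i,\Gamma_{>i}N_{i-1}\rangle .
$$
By (19), the square root of the first sum on the right is at most $(\sum_i\omega_ir_i^2)^{1/2}+C$. The second sum is a martingale. By (24), Doob's inequality, (17) and (23), its variance is at most
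$$
Cv^2\sum_i\operatorname{tr}(\Gamma_{>i}\Gamma_i\Gamma_{>i})+2v\,\mathbb E\max_i\|N_i\|^2\le Cv^2\operatorname{rank}W=o(Q^2).
$$
Combining these bounds with (20) and (22) by the triangle inequality gives
$$
\sum_iA_i\le\sigma^2\mathcal N/2+o_P(Q). \tag{26}
$$

**Step 4. The second regression.** We use the fact that a martingale with predictable variance $O_P(Q)$ is $O_P(\sqrt Q)$. This follows by stopping before that variance exceeds a large multiple of $Q$ and applying Chebyshev's inequality.

Since $\mathbb E(g_i\mid\mathcal F_{i-1})=A_i$, the sum $\sum_ig_i\epsilon_i^2$ has compensator at most $\sigma^2\sum_iA_i$. By (25) and (26), its martingale part has predictable variance $O_P(Q)$. Also $\sum_ig_iu_i^2=O_P(D)=o_P(Q)$ by (25). Therefore
$$
V^*:=\sum_ig_i(u_i+\epsilon_i)^2\le\sigma^4\mathcal N/2+o_P(Q).
$$
On the event (25), Lemma 1 applies to the second regression with $\kappa=CD\zeta$, and $k\eta'\kappa\to0$. By (21),
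$$
V\le\sigma^4\mathcal N/2+o_P(Q). \tag{27}
$$

**Step 5. The importance score.** Write $e_i=d_i'+u_i+\epsilon_i$ with $d_i'$ predictable. Then $\mathbb E(e_ih_i\mid\mathcal F_{i-1})=\langle b_i,T_{i-1}\rangle$. We have $A_i\le3g_i/2$ and $(d_i')^2\le2e_i^2+2(u_i+\epsilon_i)^2$. So the martingale part of $M$ has predictable variance at most
$$
C\sum_i\{1+(d_i')^2\}A_i\le C\Big(\sum_iA_i+V+V^*\Big)=O_P(Q).
$$
That part is therefore $o_P(D)$. With probability tending to one, the compensator of $M$ equals
$$
\frac12\Big(\|b\|^2-\sum_i\|b_i\|^2\Big)+\sum_i\langle z_i,b_{>i}\rangle .
$$
By (19), (20) and (24), the last sum has conditional variance $O_P(vD)=o_P(D^2)$. Using (15) and (18), we obtain
$$
M\ge\sigma^2\sqrt{\bar L\mathcal N}+c_0D/2-o_P(D).
$$

Put $M_0=\sigma^2\sqrt{\bar L\mathcal N}+c_0D/4$, so that $M_0\asymp D$. Note that
$$
M_0^2/(2\bar L)\ge\sigma^4\mathcal N/2+c_0^2Q/32 .
$$
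Hence, with probability tending to one, $M\ge(1+c)M_0$ and, by (27), $V\le M_0^2/(2\bar L)$. Choosing $\gamma\sim2\bar L/M_0$ gives $\gamma M-\gamma^2V/2\ge\bar L$ for large $n$. This single tuning vector already yields
$$
E_j\ge\frac{e^{\bar L}}{C\log^{14}n}\ge\frac{2p}{qs},
$$
which proves (14). ∎

#### A.2.2 Auxiliary lemmas

The first lemma is a standard small-loss regret bound; compare Srebro et al. (2010). It is deterministic, so the losses may be chosen adaptively.

**Lemma 1.** *Let the $\varphi_i$ be nonnegative, convex and differentiable, with $(\varphi_i')^2\le\kappa\varphi_i$. If $\sum_l\|F_l\|\le B$, then the regression (5) satisfies $|\langle F-w_i,\chi_i\rangle|\le3B$ and*
$$
(1-2k\eta\kappa)\sum_i\varphi_i(r_i)\le\sum_i\varphi_i(y_i-\langle F,\chi_i\rangle)+\frac{B^2}{2\eta}.
$$

*Proof.* Each block of $\chi_i$ has norm at most one, so $\|\chi_i\|_k^2\le e$. Hölder's inequality gives the first claim.

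The second derivative of $\frac12\|\theta\|_k^2$ in a direction $x$ is at most
$$
(k-1)\|\theta\|_k^{2-k}\sum_l\|\theta_l\|^{k-2}\|x_l\|^2\le(k-1)\|x\|_k^2 .
$$
By the duality between smoothness and strong convexity, $\frac12\|w\|_{k^*}^2$ is $1/(k-1)$-strongly convex, and it remains so when restricted to a ball. Let $\Phi(\theta)$ be the maximum value in (5). By the same duality, $\Phi$ is $(k-1)$-smooth, and its gradient is the maximizer. Thus
$$
\Phi(\theta^{(i)})\le\Phi(\theta^{(i-1)})+\eta\varphi_i'(r_i)\langle w_i,\chi_i\rangle+2k\eta^2\varphi_i'(r_i)^2 .
$$
Sum over $i$, and use $\Phi(0)=0$ and $\Phi(\theta^{(n)})\ge\langle F,\theta^{(n)}\rangle-B^2/2$. This gives
$$
\sum_i\varphi_i'(r_i)\langle F-w_i,\chi_i\rangle\le\frac{B^2}{2\eta}+2k\eta\kappa\sum_i\varphi_i(r_i).
$$
By convexity, the $i$th term on the left is at least $\varphi_i(r_i)-\varphi_i(y_i-\langle F,\chi_i\rangle)$. ∎

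The second lemma records two published inequalities.

**Lemma 2.** *Write $H(t)=\exp\{-t^2/(2v+2Ut/3)\}$.*

*(a) (Freedman, 1975.) Suppose a real martingale starts at zero, has increments bounded by $U$, and has total predictable variance at most $v$. Its final value exceeds $t$ in absolute value with probability at most $2H(t)$.*

*(b) (Minsker, 2017.) Let $G_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|G_i\|\le U$ and $\|\sum_i\mathbb EG_i^2\|\le v$. For $t\ge U+\sqrt v$,*
$$
\mathbb P\Big(\Big\|\sum_iG_i\Big\|>t\Big)\le14\Big(1+v^{-1}\operatorname{tr}\sum_i\mathbb EG_i^2\Big)H(t).
$$

### A.3 Proof of Corollary 1

In both parts, $n\Delta_j^2\gtrsim n^{1/(4\beta+1)}$ and $n\Delta_j^2\gg s\log p$. If $s\le n^{1/(8\beta+2)}$, then $s\log n=o(n\Delta_j^2)$. Otherwise $\log p\gtrsim\log n$. In either case (12) holds, so it remains to bound $\rho_j$. For this we use $C_j\preceq\mathbb EK_{X_j}\otimes K_{X_j}$.

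(a) Consider first a periodic Sobolev space. Compress $\mathbb EK_{X_j}\otimes K_{X_j}$ to the orthogonal complement of the first $d$ trigonometric basis functions. These functions are uniformly bounded, so the compression has trace at most $Cd^{1-2\beta}$ for every law of $X_j$. Its $d$th eigenvalue is then at most $Cd^{-2\beta}$, and interlacing gives $\lambda_{j,2d}\le Cd^{-2\beta}$.

A general $\mathcal H$ maps into a periodic Sobolev space on a larger interval by a bounded linear extension, which changes only the constant. Hence $\mathcal N_j(\lambda)\le C\lambda^{-1/(2\beta)}$. Minimizing over $\lambda$ gives $\rho_j^2\le C(\sqrt{\bar L}/n)^{4\beta/(4\beta+1)}$.

(b) Uniform marginals give $\lambda_{j\nu}\le\bar\nu^{-2\beta}$. Here $d_*\to\infty$, so a Riemann sum yields
$$
\mathcal N_j(d_*^{-2\beta})\le(1+o(1))\frac{8\beta^2d_*}{(2\beta+1)(4\beta+1)} .
$$
Take $\lambda=d_*^{-2\beta}$ in the definition of $\rho_j$. By (13) and $\bar L\sim L$, its second term is at most $(1+o(1))4\beta R^2d_*^{-2\beta}$. Thus $\rho_j\le(1+o(1))\rho_*$. Since $\Delta_j\sim\mathcal I_j$, Theorem 2 applies. ∎

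### A.4 Proof of Theorem 3

The assumptions give $L\to\infty$ and $\log s\le L\asymp\log p$. In each part we construct a prior with exactly $s$ nonzero components and mass $1-o(1)$ on $\mathcal F(P,s,\rho)$. Let $\mathbb P$ be the resulting joint law. It suffices to bound the average power under $\mathbb P$.

If $|\widehat{\mathcal S}|>s\sqrt L$, the false discovery proportion is at least $1-L^{-1/2}$. FDR control therefore implies
$$
\mathbb P(|\widehat{\mathcal S}|>s\sqrt L)\le q+o(1). \tag{28}
$$

**Part (a).** Form $s$ disjoint groups of $\lfloor p/s\rfloor$ predictors. In each group, independently, choose one active predictor uniformly. Give it independent centered Gaussian Fourier coefficients with variances
$$
G_\nu=(1-\varepsilon)\frac{(2\beta+1)\rho_*^2}{2\beta d_*}\{1-(\bar\nu/d_*)^{2\beta}\}_+ .
$$
Riemann sums and (13) give
$$
\sum_\nu G_\nu\sim(1-\varepsilon)\rho_*^2,\qquad\sum_\nu\bar\nu^{2\beta}G_\nu\sim(1-\varepsilon)R^2,\qquad\frac{n^2}{\sigma^4}\sum_\nu G_\nu^2\sim4(1-\varepsilon)^2L .
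$$
In the first two sums, each term is $O(1/d_*)$ times the total. By chi-square concentration, the prior leaves the class with probability at most $Cse^{-cd_*}$. This tends to zero, because $s\le n$ and $d_*\gtrsim n^{1/(4\beta+1)}$.

Fix a group, with active index $J$. Let $\mathbb P_0$ be the law obtained by setting the function of this group to zero. Under $\mathbb P_0$, the index $J$ is independent of the data.

Condition on the design, on $J$ and on the components in the other groups. Let $\Psi=(\phi_\nu(x_{iJ}))_{i,\nu}$ and $G=\operatorname{diag}(G_\nu)$, restricted to $G_\nu>0$. After the other groups are subtracted, the response is $N(0,\sigma^2I+\Psi G\Psi^\top)$ under $\mathbb P$ and $N(0,\sigma^2I)$ under $\mathbb P_0$.

Under $\mathbb P$, the log likelihood ratio is distributed as
$$
\frac12\sum_\nu\{t_\nu U_\nu^2-\log(1+t_\nu)\},
$$
where the $U_\nu$ are independent standard normal variables and the $t_\nu$ are the eigenvalues of $\sigma^{-2}G^{1/2}\Psi^\top\Psi G^{1/2}$. Its mean is at most $\sum t_\nu^2/4$, and its variance is $\sum t_\nu^2/2$. Moreover,
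$$
\mathbb E\|G^{1/2}(\Psi^\top\Psi-nI)G^{1/2}\|_F^2\le4n(\operatorname{tr}G)^2\le4nd_*\|G\|_F^2=o(n^2\|G\|_F^2).
$$
Thus $\sum t_\nu^2=4(1-\varepsilon)^2L(1+o_P(1))$. The log likelihood ratio is therefore at most $(1-\varepsilon)L$ with probability tending to one. A change of measure gives
$$
\mathbb P(J\in\widehat{\mathcal S},\ \text{at most }L\text{ members of the group are selected})\le o(1)+\frac{Le^{(1-\varepsilon)L}}{\lfloor p/s\rfloor}=o(1).
$$
If $|\widehat{\mathcal S}|\le s\sqrt L$, at most $s/\sqrt L$ groups have more than $L$ selections. Together with (28), this bounds the average power by $q+o(1)$.

**Part (b).** The argument uses Fano's inequality, as in Wainwright (2009). Some components will act as extra noise, a device related to the random tails of Price and Woodruff (2011).

*Step 1. The design and the prior.* Put
$$
\delta=\varepsilon/3,\qquad \omega=\log\{2+\min(s,L)\},\qquad n_0=c_1sL/\omega,
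$$
where $c_1\in(0,1)$ will be chosen small. Then $n_0\to\infty$ and $n_0\le n$. Define $P$ as a mixture. With probability $n_0/n$, the predictors are independent and uniform. Otherwise they all equal one uniform variable. The marginals are uniform, and conditioning on the mixture label shows that
$$
\mathcal I_j^2\ge(n_0/n)\|f_j\|_{L_2}^2 .
$$

Let $k_0=\lfloor\delta s/2\rfloor$, $a_0=2^{-\beta-1}R$ and $d=2\lceil L^2\rceil$. For $l\le k_0$, give predictors $2l-1$ and $2l$ the components
$$
a_0\phi_1\pm\sum_{\nu=3}^{d+2}\theta_{l\nu}\phi_\nu,\qquad \theta_{l\nu}\overset{\text{iid}}\sim N(0,\gamma_0),\qquad\gamma_0=\frac{R^2}{4d(d+2)^{2\beta}},
$$
with opposite signs. Among the other predictors, form $s-2k_0$ disjoint groups of size $\lfloor p/s\rfloor$. In each group, give one uniformly chosen predictor the component $a_0\phi_1$. Let $\mathbf J$ collect these independent choices.

All RKHS norms are at most $R$, except with probability $se^{-cd}=o(1)$. Every active component has $\mathcal I_j^2\ge a_0^2n_0/n$, which has the order stated in the theorem.

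*Step 2. The information in the data.* On an observation with equal predictors, the paired Gaussian terms cancel. Its response is $sa_0\phi_1(x_{i1})+\epsilon_i$, which carries no information about the parameters.

Let $N\sim\mathrm{Bin}(n,n_0/n)$ be the number of other observations. Given the design and $\mathbf J$, their response vector is $N(u,\Omega)$. Here $u$ is the sum of the terms $a_0\phi_1$, and
$$
\Omega=\sigma^2I+\Sigma,\qquad\Sigma=\gamma_0\sum_{l\le k_0}\Psi_l\Psi_l^\top,\qquad(\Psi_l)_{i\nu}=\phi_\nu(x_{i,2l-1})-\phi_\nu(x_{i,2l}).
$$
Subtract from the response and from $u$ the known terms belonging to the first $2k_0$ predictors. Then $\mathbb E(uu^\top\mid N,\Omega)\preceq sa_0^2I$.

Let $\mathbb P_0$ replace the conditional law of this vector by $N(0,\Omega+sa_0^2I)$. Under $\mathbb P_0$, the data are independent of $\mathbf J$. The formula for Gaussian relative entropy gives
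$$
\mathrm{KL}(\mathbb P,\mathbb P_0)\le\tfrac12\mathbb E\log\det(I+sa_0^2\Omega^{-1}). \tag{29}
$$
If $s\le L$, the bound $\Omega\succeq\sigma^2I$ shows that (29) is at most $Cn_0\omega$.

Suppose instead that $s>L$, so that $k_0\asymp s$. The rows of $\Psi_l$ are independent and centered, with covariance $2I_d$. Hence $\mathbb E(\Sigma\mid N)=v_0I$, where
$$
v_0=2\gamma_0k_0d\asymp sL^{-4\beta}.
$$
Every entry of $\Psi_l\Psi_l^\top$ has variance $4d$. For the diagonal entries, this follows from $\sum_{\nu=3}^{d+2}\phi_\nu^2=d$. Therefore
$$
\mathbb E(\|\Sigma-v_0I\|_F^2\mid N)=\frac{N^2v_0^2}{k_0d}.
$$

It follows that the expected number of eigenvalues of $\Sigma$ below $v_0/2$ is at most
$$
\frac{4\,\mathbb EN^2}{k_0d}\le\frac{Cn_0}{L}.
$$
Each of these contributes at most $C\log(2+s)\le CL$ to (29). Every other eigenvalue contributes at most $\log(1+2sa_0^2/v_0)\le C\log L$. So in both cases,
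$$
\mathrm{KL}(\mathbb P,\mathbb P_0)\le Cn_0\omega=Cc_1sL,
$$
where $C$ does not depend on $c_1$.

*Step 3. The power.* Let $\mathcal A$ be the event that $|\widehat{\mathcal S}|\le s\sqrt L$ and at least $\delta s$ coordinates of $\mathbf J$ are selected.

Under $\mathbb P_0$, condition on a selected set of size at most $s\sqrt L$. The number of selected coordinates of $\mathbf J$ is a sum of independent Bernoulli variables with total mean at most $s\sqrt L/\lfloor p/s\rfloor$. Chernoff's bound gives, for large $n$,
$$
\mathbb P_0(\mathcal A)\le\left(\frac{e\sqrt L}{\delta\lfloor p/s\rfloor}\right)^{\delta s}\le e^{-\delta sL/2}.
$$
By the data processing inequality,
$$
\mathbb P(\mathcal A)\le\frac{\mathrm{KL}(\mathbb P,\mathbb P_0)+\log2}{\delta sL/2}\le\delta+o(1),
$$
provided that $c_1$ is small enough.

Outside $\mathcal A$ and the event in (28), at most $2k_0+\delta s\le2\delta s$ active predictors are selected. The average power is therefore at most $q+3\delta+o(1)=q+\varepsilon+o(1)$. ∎
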